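\documentclass[final,authoryear]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\mb}[1]{\mathbf{#1}}
\newcommand{\norm}[1]{\lVert #1\rVert_2}
\newcommand{\fro}[1]{\lVert #1\rVert_F}
\DeclareMathOperator{\tr}{tr}
\def\X{\mb{X}} \def\Y{\mb{Y}} \def\B{\mb{B}} \def\E{\mb{E}}
\def\F{\mb{F}} \def\G{\mb{G}} \def\I{\mb{I}} \def\mS{\mb{S}}
\def\w{\mb{w}} \def\vv{\mb{v}} \def\vr{\mb{r}} \def\vt{\mb{t}}
\def\vp{\mb{p}} \def\q{\mb{q}} \def\y{\mb{y}} \def\z{\mb{z}}
\def\vu{\mb{u}} \def\bz{\boldsymbol{\zeta}}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\begin{document}

\begin{frontmatter}

\title{Sharp Convergence Rates for Multi-Response PLS}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
With one response, Partial Least Squares (PLS) is the conjugate gradient method, and the rate at which it approaches the least squares fit is classical. This article determines the worst-case rate for $M\ge2$ responses (PLS2), up to absolute constants, in both classical settings. Let $e_A$ be the excess residual sum of squares after $A$ components, and let $\B$ hold the least squares coefficients. First, the worst case of $e_A/(\norm{\X}^2\fro{\B}^2)$ is $\Theta(\min\{1,(M/A)^{3/2}\})$. Thus, a second response lowers the exponent of convergence from $2$ to $3/2$, and further responses do not lower it again. Second, if $\X^\top\X$ has condition number at most $\kappa$, where $\kappa\ge4$, the worst case of $e_A/e_0$ is
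\[
\Theta\left(\min\left\{1,\ \frac{\kappa^{(M-1)/(2M)}}{\min\{M,\ln\kappa\}}\left(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\right)^{2A/M}\right\}\right).
\]
A small relative error $\varepsilon$ therefore costs $\Theta(M\sqrt\kappa\ln(\kappa/\varepsilon))$ components. The guarantees that follow from earlier work on greedy low-rank optimization are $O(M/A)$ in the first setting and $O(M\kappa\ln(1/\varepsilon))$ components in the second. The proofs start from an identity for the $\Y$ loadings that was recently used to speed up Improved Kernel PLS.
\end{abstract}

\begin{keyword}
partial least squares \sep multivariate regression \sep convergence rate \sep conjugate gradients
\end{keyword}

\end{frontmatter}

\section{Introduction}\label{sec:intro}
Partial Least Squares (PLS) regression is a standard calibration method in chemometrics (\citealt{wold2001}). It extracts components one at a time, and its fit approaches the least squares fit as their number, $A$, grows. The speed of this approach governs how many components a calibration needs and how much it costs.

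For one response (PLS1), the speed is well understood. PLS1 is the conjugate gradient method of \citet{hestenes1952} applied to the normal equations (\citealt{wold1984,helland1988}). Its fit is thus optimal over a space of polynomials, and Chebyshev polynomials give sharp rates. Much of the theory of PLS rests on this description (\citealt{blanchard2010,blazere2014,delval2023}).

For $M\ge2$ responses (PLS2), the description fails. Each component follows only the dominant singular direction of the remaining covariance, so the weights need not span a block Krylov space. They may even stay orthogonal to a column of $\X^\top\Y$ for arbitrarily many components. The best applicable guarantees that I know of come from greedy low-rank optimization (\citealt{shalev2011,axiotis2021}), and they have the speed of steepest descent. To the best of my knowledge, it has been open whether PLS2 has the acceleration of conjugate gradients.

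In this article, I settle the question with matching upper and lower bounds. Under a bound on the condition number, PLS2 attains the full conjugate gradient rate per $M$ components, after a delay that I determine. Under a bound on the coefficients, it is accelerated only in part: its exponent is $3/2$, against $1$ for steepest descent and $2$ for PLS1.

The starting point is due to \citet{engstrom2026}, who shows that each $\Y$ loading is an explicit multiple of the singular vector computed earlier in the same iteration. There, the identity saves operations in Improved Kernel PLS (IKPLS; \citealt{dayal1997}). Here, it expresses an entire run in terms of inner products between unit vectors in $\mathbb{R}^M$. Many such vectors cannot all be nearly orthogonal, and this fact takes the place of the polynomials.

Section~\ref{sec:nomenclature} fixes the notation, and Section~\ref{sec:structure} draws the needed consequences of the identity. Sections~\ref{sec:coef} and~\ref{sec:cond} prove the two rates, each with an upper bound followed by a lower bound. Section~\ref{sec:additional} comments on their scope, and Section~\ref{sec:conclusion} concludes.

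\section{Nomenclature}\label{sec:nomenclature}
The notation extends that of \citet{dayal1997}.

\medskip
\noindent\begin{tabular}{@{}p{2cm}p{\dimexpr\linewidth-2cm-2\tabcolsep\relax}@{}}
$\X$, $\Y$ & predictors ($N\times K$) and responses ($N\times M$), with $\X^\top\Y\ne\mb{0}$.\\
$\mS_a$ & $\X^\top\Y$ after deflation by $a-1$ components.\\
$\sigma_a$ & largest singular value of $\mS_a$.\\
$\w_a$, $\vv_a$ & unit vectors with $\mS_a\vv_a=\sigma_a\w_a$ and $\mS_a^\top\w_a=\sigma_a\vv_a$.\\
$\vr_a$, $\vt_a$ & rotation and score of component $a$.\\
$\vp_a$, $\q_a$ & $\X$ loading and $\Y$ loading of component $a$.\\
$\mb{R}$, $\mb{Q}$ & matrices with columns $\vr_a$ and $\q_a$.\\
$D$ & number of components in a complete run.\\
$\B$ & minimum-norm least squares coefficients, $\X^+\Y$.\\
$\B_A$ & PLS coefficients, $\sum_{a\le\min\{A,D\}}\vr_a\q_a^\top$.\\
$\mu$, $L$ & positive lower and upper bounds on the non-zero eigenvalues of $\X^\top\X$.\\
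$\kappa$, $k$, $\rho$ & $\kappa=L/\mu$, $k=\sqrt\kappa$, and $\rho=(k-1)/(k+1)$.
\end{tabular}
\medskip

The model is the usual one computed by NIPALS and IKPLS. Starting from $\mS_1=\X^\top\Y$, component $a$ is given by
\begin{equation}\label{eq:pls}
\begin{gathered}
\vr_a=\w_a-\sum_{i<a}(\vp_i^\top\w_a)\vr_i,\qquad \vt_a=\X\vr_a,\qquad \vp_a=\frac{\X^\top\vt_a}{\norm{\vt_a}^2},\\
\q_a=\frac{\mS_a^\top\vr_a}{\norm{\vt_a}^2},\qquad \mS_{a+1}=\mS_a-\vp_a\q_a^\top\norm{\vt_a}^2,
\end{gathered}
\end{equation}
and the run ends when $\mS_{D+1}=\mb{0}$. Arithmetic is exact, and ties between singular values may be broken in any way. The quantity of interest is
\[
e_A=\fro{\Y-\X\B_A}^2-\fro{\Y-\X\B}^2=\fro{\X(\B-\B_A)}^2 .
\]
Suprema over datasets range over all $N$ and $K$. The constants in $O(\cdot)$ and $\Theta(\cdot)$ are absolute, and $\succeq$ is the positive semi-definite order.

\section{Structure of $\mb{Q}$ and $\mb{R}$}\label{sec:structure}

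\subsection{Identities}
Let $\Pi_a$ be the orthogonal projection onto the span of $\X\w_1,\dots,\X\w_a$, with $\Pi_0=\mb{0}$. The first lemma is standard (\citealt{hoskuldsson1988}), and the second is the identity of \citet[Theorem~1 and its proof]{engstrom2026}. Short proofs are included for completeness.

\begin{lemma}\label{lem:standard}
The $\w_a$ are orthonormal and lie in the row space of $\X$. The $\vt_a$ are non-zero and mutually orthogonal, and
\[
\mS_a=\X^\top(\I-\Pi_{a-1})\Y,\qquad \vt_a=(\I-\Pi_{a-1})\X\w_a,\qquad \q_a=\frac{\Y^\top\vt_a}{\norm{\vt_a}^2}.
\]
Moreover, $\X\B_a=\Pi_a\Y$, $D$ is finite, and $\B_D=\B$.
\end{lemma}
\begin{proof}
The formula for $\mS_1$ holds by definition. Assume the formula for $\mS_a$ and the claims for all earlier components. Then $\w_i^\top\mS_a=\mb{0}$ for $i<a$, so $\w_a=\mS_a\vv_a/\sigma_a$ is orthogonal to the earlier weights and lies in the row space of $\X$. Hence $\X\w_1,\dots,\X\w_a$ are linearly independent. Multiplying the definition of $\vr_a$ by $\X$ gives the formula for $\vt_a$, which is therefore non-zero and orthogonal to the earlier scores. It follows that $\mS_a^\top\vr_a=\Y^\top\vt_a$, which gives the formulas for $\q_a$ and $\mS_{a+1}$ and completes the induction.

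Summing $\vt_i\q_i^\top$ over $i\le a$ gives $\X\B_a=\Pi_a\Y$, and orthonormality gives $D\le K$. Finally, $\B_D$ solves the normal equations and has its columns in the row space of $\X$, so it equals $\B$.
\end{proof}

\begin{lemma}\label{lem:q}
$\q_a=\sigma_a\vv_a/\norm{\vt_a}^2$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:standard}, $\Y^\top\vt_a=\Y^\top(\I-\Pi_{a-1})\X\w_a=\mS_a^\top\w_a=\sigma_a\vv_a$.
\end{proof}

The identity eliminates the $\X$ loadings from the rotations. For $M=1$, the next lemma is the expansion of a search direction in residuals given by \citet{hestenes1952}.

\begin{lemma}\label{lem:r}
For $1\le b\le D$,
\[
\vr_b=\sum_{a\le b}\frac{\sigma_b}{\sigma_a}\,(\vv_a^\top\vv_b)\,\w_a .
\]
\end{lemma}
\begin{proof}
By Equation~(\ref{eq:pls}), $\vr_b$ lies in the span of $\w_1,\dots,\w_b$. For $a\le b$,
\[
\mS_a^\top\vr_b=\Y^\top(\I-\Pi_{a-1})\vt_b=\Y^\top\vt_b=\sigma_b\vv_b .
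\]
Thus $\w_a^\top\vr_b=\vv_a^\top\mS_a^\top\vr_b/\sigma_a=(\sigma_b/\sigma_a)\vv_a^\top\vv_b$.
\end{proof}

Lemma~\ref{lem:q} also links PLS to the greedy algorithm GECO of \citet{shalev2011}. That algorithm repeatedly takes the leading singular vectors of the gradient of a loss. It then minimizes the loss over matrices whose columns and rows lie in the spans of the vectors taken so far. The gradient of the residual sum of squares at $\B_{a-1}$ is $-2\mS_a$. By Lemma~\ref{lem:standard}, $\B_a$ is the minimizer among matrices with columns in the span of $\w_1,\dots,\w_a$. By Lemma~\ref{lem:q}, its rows lie in the span of $\vv_1,\dots,\vv_a$. Thus, PLS is GECO for this loss, and the guarantees for GECO serve as baselines below.

\subsection{Inequalities}
Define
\[
d_a=\frac{\sigma_a^2}{\norm{\vt_a}^2},\qquad \E_a=\sum_{a<b\le D}d_b\vv_b\vv_b^\top .
\]

\begin{lemma}\label{lem:basic}
For $1\le a\le D$, the following hold.

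\textbf{a)} $\mu\le\norm{\vt_a}^2\le L$. In particular, $\sigma_a^2\le Ld_a$.

\textbf{b)} $e_{a-1}=\tr\E_{a-1}$ and $\mu\norm{\E_{a-1}}\le\sigma_a^2$.

\textbf{c)} $e_{a-1}\le\sqrt M\,\sigma_a\fro{\B}$.
\end{lemma}
\begin{proof}
\textbf{a)} Lemma~\ref{lem:standard} gives $\norm{\vt_a}^2\le\norm{\X\w_a}^2\le L$. The vector $\vr_a$ lies in the row space of $\X$ and has $\w_a^\top\vr_a=1$, so $\norm{\vt_a}^2\ge\mu\norm{\vr_a}^2\ge\mu$.

\textbf{b)} Let $\Delta=\B-\B_{a-1}$. Then $\X\Delta=\sum_{b\ge a}\vt_b\q_b^\top$, so Lemma~\ref{lem:q} gives $\Delta^\top\X^\top\X\Delta=\E_{a-1}$. Taking traces gives the first claim. Since $\mS_a=\X^\top\X\Delta$, we also have $\mS_a^\top\mS_a\succeq\mu\E_{a-1}$.

\textbf{c)} Since $\mS_a^\top\B_{a-1}=\mb{0}$, we have $e_{a-1}=\tr(\mS_a^\top\Delta)=\tr(\mS_a^\top\B)\le\fro{\mS_a}\fro{\B}$, and $\fro{\mS_a}\le\sqrt M\sigma_a$.
\end{proof}

\begin{lemma}\label{lem:hardy}
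For all real $x_1,\dots,x_D$,
\begin{equation}\label{eq:hardy}
\mu\,\Omega\le\sum_{a=1}^D\frac{x_a^2}{d_a}\le L\,\Omega,
\quad\text{where}\quad
\Omega=\sum_{a=1}^D\frac1{\sigma_a^2}\Big(\vv_a^\top\sum_{b=a}^Dx_b\vv_b\Big)^2 .
\end{equation}
\end{lemma}
\begin{proof}
The vector $\vu=\sum_bx_b\vr_b/\sigma_b$ lies in the row space of $\X$. Orthogonality of the scores gives $\norm{\X\vu}^2=\sum_ax_a^2/d_a$, and Lemma~\ref{lem:r} gives $\norm{\vu}^2=\Omega$.
\end{proof}

The last inequality is a form of the bound of \citet{welch1974}.

\begin{lemma}\label{lem:welch}
For every set $\mathcal I$ of $n$ components,
\[
\sum_{a,b\in\mathcal I,\ a\le b}(\vv_a^\top\vv_b)^2\ge\frac{n^2}{2M}.
\]
\end{lemma}
\begin{proof}
The $M\times M$ matrix $\sum_{a\in\mathcal I}\vv_a\vv_a^\top$ has trace $n$, so its squared Frobenius norm is at least $n^2/M$. That squared norm is the sum of $(\vv_a^\top\vv_b)^2$ over all ordered pairs, and the pairs with $a\le b$ contribute at least half.
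\end{proof}

\section{Convergence for bounded coefficients}\label{sec:coef}
Spectral data are often nearly collinear, so I begin with a rate that does not involve $\mu$. For PLS1, the classical bound is $e_A\le L\fro{\B}^2/(2A+1)^2$, and its order is optimal (\citealt{nemirovsky1992}). For general $M$, Theorem~1 of \citet{shalev2011} bounds $e_A$ by $4L/(A+1)$ times the squared nuclear norm of $\B$, and hence by $4LM\fro{\B}^2/(A+1)$. The true exponent lies halfway between these two.

\subsection{Upper bound}

\begin{proposition}\label{prop:coef_upper}
For every dataset and every $A\ge0$,
\[
e_A\le8L\fro{\B}^2\left(\frac{M}{A+1}\right)^{3/2}.
\]
\end{proposition}
\begin{proof}
Assume $A<D$, since otherwise $e_A=0$. Inserting Lemmas~\ref{lem:q} and~\ref{lem:r} into $\B=\sum_b\vr_b\q_b^\top$ gives
\begin{equation}\label{eq:positive}
\w_a^\top\B\vv_a=\sum_{b\ge a}\frac{d_b}{\sigma_a}(\vv_a^\top\vv_b)^2,
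\end{equation}
in which every term is non-negative.

Let $s=\min_{a\le A+1}\sigma_a$. For $i\ge0$, let $\mathcal I_i$ contain the $a\le A+1$ with $2^is\le\sigma_a<2^{i+1}s$, and let $n_i$ be its size. For $a,b\in\mathcal I_i$, Lemma~\ref{lem:basic}a gives
\[
\frac{d_b}{\sigma_a}\ge\frac{\sigma_b^2}{L\sigma_a}\ge\frac{2^is}{2L}.
\]
Sum Equation~(\ref{eq:positive}) over $a\le A+1$, and keep only the pairs that share a set $\mathcal I_i$. Lemma~\ref{lem:welch} yields
\[
\sum_{a\le A+1}\w_a^\top\B\vv_a\ge\frac{s}{4LM}\sum_i2^in_i^2\ge\frac{s(A+1)^2}{8LM},
\]
where the last step uses $(\sum_in_i)^2\le(\sum_i2^{-i})(\sum_i2^in_i^2)$. Since the weights are orthonormal, the left side is at most $\sum_{a\le A+1}\norm{\B^\top\w_a}\le\sqrt{A+1}\fro{\B}$. Hence
\[
s\le8LM\fro{\B}(A+1)^{-3/2}.
\]
Choose $a\le A+1$ with $\sigma_a=s$. Then $e_A\le e_{a-1}\le\sqrt Ms\fro{\B}$ by Lemma~\ref{lem:basic}c, and the claim follows.
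\end{proof}

\subsection{Lower bound}\label{sec:coef_lower}
Both lower bounds in this article use bidiagonal blocks of the kind familiar from worst cases for a single response (\citealt{nesterov2004}). The additional effect comes from competition between responses. PLS selects by covariance, so a response with a large residual and a small covariance has to wait for the others.

A \emph{chain} of length $n\ge0$ with parameters $\varrho,\chi,\tau\in(0,1]$ is the following pair $(\X_0,\y_0)$. Let $u_i=\varrho^{i-1}$ for $1\le i\le n$ and $u_{n+1}=\chi\varrho^n$. The matrix $\X_0$ is upper bidiagonal of order $n+1$, with diagonal $(1,\dots,1,\tau)$ and with $-u_{i+1}/u_i$ in position $(i,i+1)$. The response is $\y_0=(u_1,\dots,u_n,u_{n+1}/\tau)^\top$.

Given $M$ chains $(\X_m,\y_m)$ and scales $\alpha_m>0$, form the block diagonal matrices
\[
\X=\operatorname{diag}(\X_1,\dots,\X_M),\qquad \Y=\operatorname{diag}(\alpha_1\y_1,\dots,\alpha_M\y_M).
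\]
The numbers $\alpha_mu_i$ are the \emph{levels} of chain $m$. The last one is its \emph{final} level, and the others are its \emph{leading} levels.

\begin{lemma}\label{lem:chains}
Suppose that no two chains share a level and that their lengths sum to at least $A$. Let $\mathcal M$ be a set of chains whose final levels are strictly below every leading level of every chain. Then $e_A$ is at least the sum, over $m\in\mathcal M$, of the squared last entry of $\alpha_m\y_m$.
\end{lemma}
\begin{proof}
A chain has two properties. First, $\X_0$ maps the span of the first $i$ coordinate vectors onto itself. Second, if the first $i-1$ entries of $\y_0$ are set to zero, then $\X_0^\top$ maps the result to $u_i$ times the $i$th coordinate vector. Indeed, entry $j>i$ of the product is $u_j-(u_j/u_{j-1})u_{j-1}=0$.

Suppose that the weights extracted so far are, up to sign, the first $i_m-1$ coordinate vectors of each chain $m$. This holds initially. By the first property, the residual of response $m$ is $\alpha_m\y_m$ with its first $i_m-1$ entries set to zero. By the second, column $m$ of the deflated $\X^\top\Y$ is the $i_m$th level times the $i_m$th coordinate vector of that chain, or zero if the chain is exhausted. These columns are orthogonal, so the next weight is the coordinate vector with the largest current level. The supposition therefore persists.

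Before each of the first $A$ components, some leading level remains unused, and the current level of its chain is then a leading level. Hence no final level in $\mathcal M$ is selected, and the corresponding last entries remain in the residual. Since $\X$ is invertible, $e_A$ is the entire residual sum of squares.
\end{proof}

Shared levels can be removed by an arbitrarily small change of the $\alpha_m$, which preserves strict inequalities. The bound in Lemma~\ref{lem:chains}, $e_0$, and $\B$ are continuous in the $\alpha_m$. I may therefore ignore shared levels when bounding a supremum, and the lower bounds do not depend on how ties are broken.

\begin{theorem}[Bounded coefficients]\label{thm:coef}
For all $M\ge2$ and $A\ge1$,
\[
\frac1{384}\min\Big\{1,\frac MA\Big\}^{3/2}\le\sup_{\X,\Y}\frac{e_A}{\norm{\X}^2\fro{\B}^2}\le8\min\Big\{1,\frac MA\Big\}^{3/2}.
\]
\end{theorem}
\begin{proof}
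The upper bound follows from Proposition~\ref{prop:coef_upper} with $L=\norm{\X}^2$, together with $e_A\le e_0\le L\fro{\B}^2$.

For the lower bound, let $n=\lceil2A/M\rceil$ and set all scales to $1$. Take $\lceil M/2\rceil$ chains of length $n$ with $\varrho=\chi=\tau=1$. Their levels equal $1$, their lengths sum to at least $A$, and each has coefficient vector $(n+1,n,\dots,1)^\top$. Let $\mathcal M$ consist of $\lfloor M/2\rfloor\ge M/3$ further chains of length $0$ with $\chi=1/2$ and $\tau=(n+1)^{-3/4}$. Each has final level $1/2$, squared response $(n+1)^{3/2}/4$, and squared coefficient $(n+1)^3/4$.

Thus $\norm{\X}\le2$ and $\fro{\B}^2\le M(n+1)^3$, while Lemma~\ref{lem:chains} gives $e_A\ge M(n+1)^{3/2}/12$. The supremum is therefore at least $(n+1)^{-3/2}/48$. Finally, $n+1\le4\max\{1,A/M\}$.
\end{proof}

\section{Convergence for bounded condition number}\label{sec:cond}
For PLS1, the classical bound is $e_A\le4\rho^{2A}e_0$ (\citealt{saad2003}). For general $M$ and $\X$ of full column rank, the analysis of GECO by \citet{axiotis2021} shows that $A\ge2M\kappa\ln(1/\varepsilon)$ implies $e_A\le\varepsilon e_0$. Their result covers general convex losses. For least squares, this section replaces it with the sharp rate.

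Throughout, $\kappa\ge4$, so $k\ge2$ and $\rho\ge1/3$. Better conditioned data are included, because $\mu$ and $L$ are only bounds. Define
\[
\psi=\frac{k^{1-1/M}}{\min\{M,\ln\kappa\}} .
\]

\begin{lemma}\label{lem:psi}
Every $\phi\in[1/M,1]$ satisfies $\phi k^{1-\phi}\le2\psi$. In particular, $\psi\ge1/2$. If $j=\lceil M/\ln\kappa\rceil$, then $1\le j\le M$, and $\phi=j/M$ satisfies $\phi k^{1-\phi}\ge\exp(-1/2)\,\psi$.
\end{lemma}
\begin{proof}
Write $\phi=1/M+u$ with $u\ge0$, so that
\[
\phi k^{1-\phi}=k^{1-1/M}(1/M+u)\kappa^{-u/2}.
\]
The upper bound follows from $u\kappa^{-u/2}\le1/\ln\kappa$, and $\phi=1$ gives $\psi\ge1/2$. Next, $j\le M$ because $\ln\kappa>1$. For $\phi=j/M$, we have $\phi\ge\max\{1/M,1/\ln\kappa\}$ and $u\le1/\ln\kappa$, which gives the lower bound.
\end{proof}

\subsection{Upper bound}
The proof has three parts. Lemma~\ref{lem:count} shows that a run cannot spend many components at one scale. Lemma~\ref{lem:det} turns each side of Equation~(\ref{eq:hardy}) into a determinant inequality. A weighted geometric mean of these two inequalities then produces $\rho$. Determinants have been used to analyze other greedy methods, for example by \citet{devore2013}.

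\begin{lemma}\label{lem:count}
Let $J=\lfloor4Mk\rfloor$. For every $s>0$,
\[
\sum_{a:\ \sigma_a\ge s}\frac1{\sigma_a}\le\frac{2J}s
\qquad\text{and}\qquad
\sum_{a=1}^D\sqrt{d_a}\le2\sqrt{Je_0}.
\]
\end{lemma}
\begin{proof}
Let $\mb{C}$ be the upper triangular matrix with entries $C_{ab}=(\vv_a^\top\vv_b)\sqrt{d_b}/\sigma_a$ for $a\le b$. The left inequality in Equation~(\ref{eq:hardy}) states that $\norm{\mb{C}}\le1/\sqrt\mu$.

Let $\mathcal I$ be a set of $n\ge1$ components on which either $\sigma_a$ or $\sqrt{d_a}$ varies by a factor of at most $2$. In both cases, Lemma~\ref{lem:basic}a gives $\sqrt{d_b}/\sigma_a\ge1/(2\sqrt L)$ for $a,b\in\mathcal I$. The Gram matrix of the $\vv_a$ with $a\in\mathcal I$ is positive semi-definite with trace $n$. Together with Lemma~\ref{lem:welch}, this gives
\[
\frac{n^2}{4M\sqrt L}\le\sum_{a,b\in\mathcal I}C_{ab}\,\vv_a^\top\vv_b\le n\norm{\mb{C}}\le\frac n{\sqrt\mu}.
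\]
Hence $n\le J$.

Now sort the terms of either sum in decreasing order. By the above, moving $J$ places down the list at least halves a term. Each sum is thus at most twice the sum of its first $J$ terms, or of all its terms if there are fewer. These terms sum to at most $J/s$ in the first case. In the second, they sum to at most $\sqrt{Je_0}$, by the Cauchy--Schwarz inequality and $\sum_ad_a=e_0$.
\end{proof}

\begin{lemma}\label{lem:det}
Let $1\le A\le D$, and let $\gamma,\delta_1,\dots,\delta_A$ be positive. Define
\[
h_a=1+\delta_a,\qquad \omega_a=1+\frac1{\delta_a},\qquad g_a=\frac{\sqrt\mu}{h_a\norm{\vt_a}},
\]
\[
\Gamma=\E_A+\gamma\I,\qquad \F=\sum_{a\le A}\omega_ad_a\vv_a\vv_a^\top,\qquad \G=\sum_{a\le A}\frac{\omega_a}{\sigma_a^2}\vv_a\vv_a^\top .
\]
Then
\begin{align}
\det\Gamma&\le\det(\Gamma+\F)\,\det(2\I+\gamma\mu\G)\prod_{a\le A}(1-g_a)^2,\label{eq:det1}\\
\gamma^M&\le\det(\Gamma+\F)\,\det(\I+\gamma L\G)\prod_{a\le A}(kh_a^2g_a-1)^2.\label{eq:det2}
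\end{align}
\end{lemma}
\begin{proof}
Since $1/h_a+1/\omega_a=1$, all real $y$ and $y'$ satisfy
\begin{equation}\label{eq:young}
(y+y')^2\le h_ay^2+\omega_ay'^2 .
\end{equation}
Fix real numbers $\nu_1,\dots,\nu_A$, to be chosen below. For an arbitrary $\z_1\in\mathbb{R}^M$, define
\[
x_a=\nu_a\vv_a^\top\z_a,\qquad \z_{a+1}=\z_a-x_a\vv_a\qquad(1\le a\le A),
\]
and write $\z=\z_{A+1}$. Then $\z=\Phi\z_1$, where $\Phi$ is a product of the matrices $\I-\nu_a\vv_a\vv_a^\top$, so $\det\Phi=\prod_a(1-\nu_a)$. Also, $\z_a-\z=\sum_{b=a}^Ax_b\vv_b$.

For every positive definite $\Lambda$,
\begin{equation}\label{eq:start}
\z_1^\top(\Lambda+\F)^{-1}\z_1\le\z^\top\Lambda^{-1}\z+\sum_{a\le A}\frac{x_a^2}{\omega_ad_a}.
\end{equation}
To see this, apply the Cauchy--Schwarz inequality to $\vu^\top\z_1=\vu^\top\z+\sum_{a\le A}x_a\vu^\top\vv_a$. It bounds $(\vu^\top\z_1)^2$ by $\vu^\top(\Lambda+\F)\vu$ times the right side of Equation~(\ref{eq:start}). Then take $\vu=(\Lambda+\F)^{-1}\z_1$.

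\textbf{a)} \textit{Proof of Equation~(\ref{eq:det1}).}
Choose $\nu_a=g_a$, so that
\[
\frac{\mu(\vv_a^\top\z_a)^2}{\sigma_a^2}=\frac{h_a^2x_a^2}{d_a}.
\]
Let $\bz=\Gamma^{-1}\z$, and set $x_b=d_b\vv_b^\top\bz$ for $b>A$. Then
\[
\sum_{b>A}x_b\vv_b=\E_A\bz=\z-\gamma\bz,\qquad \sum_{b>A}\frac{x_b^2}{d_b}=\bz^\top\E_A\bz .
\]
Use the left inequality in Equation~(\ref{eq:hardy}), and drop the terms of $\Omega$ with $a>A$. This gives
\[
\sum_{a\le A}\frac{\mu}{\sigma_a^2}\big(\vv_a^\top(\z_a-\gamma\bz)\big)^2\le\sum_{a\le A}\frac{x_a^2}{d_a}+\bz^\top\E_A\bz .
\]
By Equation~(\ref{eq:young}) and $h_a\ge1$,
\[
\big(\vv_a^\top(\z_a-\gamma\bz)\big)^2\ge\frac{(\vv_a^\top\z_a)^2}{h_a}-\omega_a\gamma^2(\vv_a^\top\bz)^2 .
\]
Combining these relations yields
\[
\sum_{a\le A}\frac{\delta_ax_a^2}{d_a}\le\bz^\top(\E_A+\gamma^2\mu\G)\bz .
\]
Since $1/\omega_a\le\delta_a$ and $\Gamma\succeq\E_A$, Equation~(\ref{eq:start}) with $\Lambda=\Gamma$ now gives
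\[
\z_1^\top(\Gamma+\F)^{-1}\z_1\le\bz^\top(2\Gamma+\gamma^2\mu\G)\bz,\qquad\text{where }\bz=\Gamma^{-1}\Phi\z_1 .
\]
This holds for every $\z_1$, so the determinants of the two quadratic forms satisfy
\[
\frac1{\det(\Gamma+\F)}\le\frac{(\det\Phi)^2\det(2\Gamma+\gamma^2\mu\G)}{(\det\Gamma)^2}.
\]
Finally, $\Gamma\succeq\gamma\I$ implies
\[
\frac{\det(2\Gamma+\gamma^2\mu\G)}{\det\Gamma}=\det\big(2\I+\gamma^2\mu\G^{1/2}\Gamma^{-1}\G^{1/2}\big)\le\det(2\I+\gamma\mu\G),
\]
and Equation~(\ref{eq:det1}) follows.

\textbf{b)} \textit{Proof of Equation~(\ref{eq:det2}).}
Choose $\nu_a=kh_a^2g_a=h_a\sqrt L/\norm{\vt_a}$, so that
\[
\frac{L(\vv_a^\top\z_a)^2}{\sigma_a^2}=\frac{x_a^2}{h_a^2d_a}.
\]
Set $x_b=0$ for $b>A$. The right inequality in Equation~(\ref{eq:hardy}), followed by Equation~(\ref{eq:young}), gives
\[
\sum_{a\le A}\frac{x_a^2}{d_a}\le\sum_{a\le A}\frac L{\sigma_a^2}\big(\vv_a^\top(\z_a-\z)\big)^2\le\sum_{a\le A}\frac{x_a^2}{h_ad_a}+L\,\z^\top\G\z .
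\]
Hence $\sum_{a\le A}x_a^2/(\omega_ad_a)\le L\z^\top\G\z$. Equation~(\ref{eq:start}) with $\Lambda=\gamma\I$ then gives
\[
\z_1^\top(\gamma\I+\F)^{-1}\z_1\le\z_1^\top\Phi^\top(\gamma^{-1}\I+L\G)\Phi\z_1
\]
for every $\z_1$. Taking determinants and using $\Gamma\succeq\gamma\I$ proves Equation~(\ref{eq:det2}).
\end{proof}

\begin{proposition}\label{prop:cond_upper}
For every dataset and every $A\ge0$,
\[
e_A\le2\cdot10^7\,\psi\,\rho^{2A/M}e_0 .
\]
\end{proposition}
\begin{proof}
The claim is immediate for $A=0$ and for $A\ge D$, so assume $1\le A<D$. Let $\eta=\norm{\E_A}>0$ and $s=\sqrt{\mu\eta}$. For $a\le A$, we have $\E_{a-1}\succeq\E_A$, and hence $\sigma_a\ge s$ by Lemma~\ref{lem:basic}b. Apply Lemma~\ref{lem:det} with
\[
\gamma=\frac\eta k,\qquad \delta_a=\frac1{100}\left(\frac s{\sigma_a}+\sqrt{\frac{Jd_a}{e_0}}\right).
\]

\textbf{a)} \textit{The determinants on the right.}
Lemma~\ref{lem:count} gives
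\begin{align*}
\sum_{a\le A}\delta_a&\le\frac{4J}{100}\le0.16\,Mk,\\
\tr\F&\le e_0+100\sqrt{\frac{e_0}J}\sum_{a\le A}\sqrt{d_a}\le201e_0,\\
\tr\G&\le\frac{101}s\sum_{a\le A}\frac1{\sigma_a}\le\frac{202J}{s^2}.
\end{align*}
Since $\gamma\mu=s^2/k$, the last line implies $\tr(\gamma\mu\G)\le808M$. The geometric mean of the eigenvalues of a positive definite matrix is at most their arithmetic mean. Therefore,
\begin{equation}\label{eq:dets}
\begin{gathered}
\det(\Gamma+\F)^{1/M}\le\gamma+\frac{202e_0}M,\\
\det(2\I+\gamma\mu\G)^{1/M}\le810,\qquad \det(\I+\gamma L\G)^{1/M}\le810k^2 .
\end{gathered}
\end{equation}

\textbf{b)} \textit{The products.}
Let $\theta=k/(k+1)$. By Lemma~\ref{lem:basic}a, both $1-g_a$ and $kg_a-h_a^{-2}$ are positive. In their arithmetic mean with weights $\theta$ and $1-\theta$, the number $g_a$ cancels. Thus
\[
(1-g_a)^\theta(kh_a^2g_a-1)^{1-\theta}\le h_a^{2/(k+1)}\,\frac{k-h_a^{-2}}{k+1}
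\le\rho\exp\Big(\frac{2\delta_a}{k+1}+\frac{2\delta_a}{k-1}\Big),
\]
where the second step uses $h_a^{-2}\ge1-2\delta_a$. For $k\ge2$, the exponent is at most $16\delta_a/(3k)$. The bound on $\sum_a\delta_a$ then gives
\begin{equation}\label{eq:product}
\prod_{a\le A}\Big[(1-g_a)^\theta(kh_a^2g_a-1)^{1-\theta}\Big]^{2/M}\le\exp\Big(\frac{32}3\cdot0.16\Big)\rho^{2A/M}\le6\rho^{2A/M}.
\end{equation}

\textbf{c)} \textit{The determinant on the left.}
Let $\phi=e_A/(M\eta)$, which lies in $[1/M,1]$. The eigenvalues of $\E_A$ are $\eta\lambda_i$, with $\lambda_i\in[0,1]$ and $\sum_i\lambda_i=M\phi$. Since $1+k\lambda_i\ge(1+k)^{\lambda_i}\ge k^{\lambda_i}$,
\begin{equation}\label{eq:left}
(\det\Gamma)^{1/M}\ge\gamma k^\phi .
\end{equation}

\textbf{d)} \textit{Combination.}
Raise Equation~(\ref{eq:det1}) to the power $\theta/M$ and Equation~(\ref{eq:det2}) to the power $(1-\theta)/M$, and multiply. Equations~(\ref{eq:dets})--(\ref{eq:left}) give
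\[
\gamma k^{\phi\theta}\le6\cdot810\,k^{2(1-\theta)}\rho^{2A/M}\Big(\gamma+\frac{202e_0}M\Big).
\]
Because $k^2\le2^{k+1}$, we have $k^{1-\theta}\le\sqrt2$. With $C_1=14000$, it follows that
\[
\gamma k^\phi\le C_1\rho^{2A/M}\Big(\gamma+\frac{202e_0}M\Big).
\]
If $C_1\rho^{2A/M}>1/2$, then $e_A\le e_0\le4C_1\psi\rho^{2A/M}e_0$, as $\psi\ge1/2$. Otherwise, the term containing $\gamma$ on the right is at most half the left side, so $\gamma k^\phi\le404C_1\rho^{2A/M}e_0/M$. Lemma~\ref{lem:psi} then gives
\[
e_A=\phi Mk\gamma\le404C_1\,\phi k^{1-\phi}\rho^{2A/M}e_0\le808C_1\,\psi\rho^{2A/M}e_0 .
\]
In both cases, the constant is below $2\cdot10^7$.
\end{proof}

\subsection{Lower bound}
In the preceding proof, $\phi$ measures the fraction of response directions that still carry error. The matching datasets make a fraction $\phi$ of the responses wait.

\begin{proposition}\label{prop:cond_lower}
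For all $M\ge1$ and $A\ge0$, the supremum of $e_A/e_0$ over datasets for which $\X^\top\X$ has condition number at most $\kappa$ is at least $\min\{1,\psi\rho^{2A/M}\}/3000$.
\end{proposition}
\begin{proof}
Use the chains of Section~\ref{sec:coef_lower} with
\[
\varrho=\rho,\qquad\chi=\sqrt{1-\rho},\qquad\tau=\sqrt2\,(1-\rho)<1 .
\]

\textbf{a)} \textit{A single chain of length $n$.}
Splitting $\X_0$ into its two diagonals gives $\norm{\X_0}\le1+\rho$. Apply the inequality
\[
(y-\rho y')^2\ge(1-\rho)y^2-\rho(1-\rho)y'^2
\]
to the first $n$ entries of $\X_0\z$, where $\z\in\mathbb{R}^{n+1}$. This gives
\[
\norm{\X_0\z}^2\ge(1-\rho)^2\sum_{i\le n}z_i^2+\big(\tau^2-\rho(1-\rho)\chi^2\big)z_{n+1}^2\ge(1-\rho)^2\norm{\z}^2 .
\]
Since $(1+\rho)/(1-\rho)=k$, every dataset formed from such chains is admissible. The squared last entry of $\y_0$ is $\rho^{2n}/(2(1-\rho))$, and
\[
\norm{\y_0}^2\le\frac1{1-\rho^2}+\frac1{2(1-\rho)}\le\frac5{4(1-\rho)} .
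\]

\textbf{b)} \textit{The dataset.}
Fix $j\in\{1,\dots,M\}$, let $\phi=j/M$, and assume for now that $\phi\ge1-\rho$. Let $l\ge0$ be the largest integer with $\rho^{2l}\ge(1-\rho)/\phi$, and let
\[
n=\max\{0,\lceil A/M-(1-\phi)l\rceil\}.
\]
Let $\mathcal M$ consist of $j$ chains of length $n$ and scale $j^{-1/2}$. Add $M-j$ chains of length $n+l$ and scale $M^{-1/2}$. The lengths sum to $Mn+(M-j)l\ge A$. The squared final levels in $\mathcal M$ equal
\[
\frac{(1-\rho)\rho^{2n}}j\le\frac{\rho^{2(n+l)}}M,
\]
which is strictly below every squared leading level. Lemma~\ref{lem:chains} gives $e_A\ge\rho^{2n}/(2(1-\rho))$. The squared scales sum to at most $2$, so $e_0\le5/(2(1-\rho))$. The supremum is thus at least $\rho^{2n}/5$.

\textbf{c)} \textit{The estimate.}
Maximality of $l$, together with $\rho\ge1/3$ and $1-\rho\le2/k$, gives $\rho^{-2l}\ge\phi k/18$. If $n=0$, then $\rho^{2n}=1$. Otherwise, $n\le A/M-(1-\phi)l+1$, and
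\[
\rho^{2n}\ge\frac19\Big(\frac{\phi k}{18}\Big)^{1-\phi}\rho^{2A/M}\ge\frac{\phi k^{1-\phi}}{162}\rho^{2A/M}.
\]
Hence the supremum is at least $\min\{1,\phi k^{1-\phi}\rho^{2A/M}\}/810$.

If $\phi<1-\rho$ instead, then $\phi k^{1-\phi}<2$. The construction with $j=M$ then gives the same bound with $1620$ in place of $810$. This weaker bound therefore holds for every $j$. Choose $j$ as in Lemma~\ref{lem:psi}, and note that $1620\exp(1/2)<3000$.
\end{proof}

\begin{theorem}[Bounded condition number]\label{thm:cond}
For all $M\ge1$, $A\ge0$, and $\kappa\ge4$,
\[
\frac1{3000}\min\{1,\psi\rho^{2A/M}\}\le\sup_{\X,\Y}\frac{e_A}{e_0}\le2\cdot10^7\min\{1,\psi\rho^{2A/M}\},
\]
where the supremum is over datasets in which the ratio of the largest to the smallest non-zero eigenvalue of $\X^\top\X$ is at most $\kappa$.
\end{theorem}
\begin{proof}
Combine Propositions~\ref{prop:cond_upper} and~\ref{prop:cond_lower} with $e_A\le e_0$.
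\end{proof}

\begin{corollary}\label{cor:count}
Let $0<\varepsilon\le10^{-4}$. The least $A$ that guarantees $e_A\le\varepsilon e_0$ for all datasets in Theorem~\ref{thm:cond} is
\[
\frac{M}{2\ln(1/\rho)}\Big(\ln\frac\psi\varepsilon+O(1)\Big).
\]
This is $\Theta(\sqrt\kappa\ln(1/\varepsilon))$ for $M=1$ and $\Theta(M\sqrt\kappa\ln(\kappa/\varepsilon))$ for $M\ge2$.
\end{corollary}
\begin{proof}
By Theorem~\ref{thm:cond}, the condition $2\cdot10^7\psi\rho^{2A/M}\le\varepsilon$ is sufficient. Since $\varepsilon<1/3000$, the condition $\psi\rho^{2A/M}\le3000\varepsilon$ is necessary. Solving for $A$ gives the formula, where rounding is absorbed because $\ln(1/\rho)\le\ln3$.

For the orders, note that $\ln(1/\rho)=\Theta(1/k)$ and that $\ln(\psi/(3000\varepsilon))\ge\ln(5/3)>0$. Finally, $\psi=1$ for $M=1$, whereas $\kappa^{1/4}/\ln\kappa\le\psi\le\sqrt\kappa$ for $M\ge2$.
\end{proof}

\section{Additional remarks}\label{sec:additional}
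When $M$ divides $A$, the same number of components can be spent on $M$ separate PLS1 models with $A/M$ components each. The classical bounds then give an excess of at most $L\fro{\B}^2/(2A/M+1)^2$ and at most $4\rho^{2A/M}e_0$. The same holds for $A/M$ steps of block conjugate gradients (\citealt{oleary1980}). Theorems~\ref{thm:coef} and~\ref{thm:cond} show what selection by covariance costs relative to these guarantees. For large $A$, the factors are $\Theta(\sqrt{A/M})$ and $\Theta(\psi)$, respectively.

In the upper bounds, $M$ may be replaced by the rank of $\X^\top\Y$. To see this, rotate the responses so that all but that many columns of $\X^\top\Y$ vanish. The corresponding columns of $\B$ and of every $\mS_a$ and $\B_A$ vanish as well and can be dropped.

The lower bounds persist for centered data with responses of equal variance. Appending rows in which $\X$ is zero equalizes the column norms of $\Y$. Both matrices can then be centered by left-multiplying with a matrix whose orthonormal columns are orthogonal to the vector of ones. Neither step changes $\X^\top\X$ or $\X^\top\Y$.

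The results concern the calibration fit in exact arithmetic, and they do not bound the prediction error on new objects. They also do not cover SIMPLS, which defines a different model when $M\ge2$. I have not optimized the constants.

\section{Conclusion}\label{sec:conclusion}
This article determined how fast PLS2 approaches the least squares fit in the worst case. For bounded coefficients, Theorem~\ref{thm:coef} gives the rate $\min\{1,M/A\}^{3/2}$ for every $M\ge2$. PLS2 is thus faster than its general guarantee as a greedy method, but the $A^{-2}$ rate of PLS1 already fails with two responses.

For bounded condition number, Theorem~\ref{thm:cond} gives the rate $\min\{1,\psi\rho^{2A/M}\}$, uniformly in $A$, $M$, and $\kappa\ge4$. By Corollary~\ref{cor:count}, the required number of components scales with $\sqrt\kappa$, as it does for conjugate gradients, and it contains an additional term of order $M\sqrt\kappa\ln\kappa$ whenever $M\ge2$.

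Both upper bounds derive from the loading identity of \citet{engstrom2026}, and they apply to NIPALS and IKPLS without any change to the algorithms.

\end{document}
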